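\documentclass[leqno,fleqn]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\tend}{t_{\mathrm{end}}}
\newcommand{\dist}{\operatorname{dist}}

\title{Exact Boltzmann sampling in finite time by continuous neural dynamics:\\ Joint schedules for Gradient Symbolic Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient Symbolic Computation samples and optimizes over discrete structures with a diffusion that has two parameters, a quantization strength $q$ and a temperature $T$. Tupper, Smolensky and Cho obtained the discrete Boltzmann distribution by sending first time and then $q$ to infinity. We prove that for almost every Harmony function neither limit is needed. After finitely many small joint adjustments of $q$ and $T$, chosen for that function, the structure nearest to the state has \emph{exactly} the Boltzmann distribution. Every Harmony function that is nonconstant on the structures is covered after an arbitrarily small change that leaves the distribution intact. A second schedule makes the trajectory itself converge to an exact sample, with failure probability at most $\epsilon$, in time $O(\epsilon^{-1/9})$. In contrast, a large constant $q$ at the target temperature needs time $\exp(c/\epsilon)$ to sample with error $\epsilon$. The trajectory can also be made to converge to a global optimum in time polynomial in $1/\epsilon$. For both convergence problems, polynomial time is necessary in the worst case for all joint schedules of bounded temperature.
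\end{abstract}

\section{Introduction: Exact discrete outputs from a continuous network}

\subsection{The context of the work}

In Gradient Symbolic Computation (GSC), symbol structures are encoded as a finite \emph{grid} of vectors in the state space of a neural network (Smolensky, Goldrick, \& Mathis, 2014; Cho, Goldrick, \& Smolensky, 2017). A quadratic function $H$, the \emph{Harmony}, scores the structures. The network performs noisy gradient ascent at temperature $T$ on $H+qQ$, where the \emph{quantization Harmony} $Q$ vanishes on the grid and is negative elsewhere. It has two tasks:
\begin{enumerate}
\item \emph{Optimization.} End at a grid point where $H$ is largest.
\item \emph{Sampling.} Given $T_*>0$, end at the grid point $x$ with probability proportional to $e^{H(x)/T_*}$.
\end{enumerate}

Tupper, Smolensky, and Cho (2018) gave asymptotic solutions to both. Their Theorem~4.2 says that the equilibrium of the network tends to the Boltzmann distribution on the grid as $q\to\infty$. Their Theorem~4.4 applies logarithmic cooling at a large fixed $q$, using Chiang, Hwang, and Sheu (1987). They estimate informally that coming within $\eta$ of the optimum with probability $1-\epsilon$ takes time of order $\epsilon^{-1/\eta}$. They leave open what the best joint schedules for $q$ and $T$ can achieve.

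Optimization of one fixed potential is well understood. Critical cooling rates were found by Hajek (1988) and by Holley, Kusuoka, and Stroock (1989), and optimal polynomial error rates on finite spaces by Catoni (1992). Recently Kontoyiannis and Meyn (2026) quantified how following a Langevin phase by gradient flow separates the cost of accuracy from the cost of confidence. These results do not address the bias that a finite $q$ causes in sampling. One can avoid such bias by designing a different potential (Pakman \& Paninski, 2013), but the network is then no longer that of GSC.

The ideas closest to ours come from statistical physics, where temperature protocols are used to cancel slow modes of relaxation (Gal \& Raz, 2020; see the survey by Gu\'ery-Odelin et al., 2023). The usual aim there is to arrive sooner at the system's own equilibrium. We use a protocol to cancel the error \emph{in} that equilibrium.

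\subsection{The technical question}

At equilibrium the probabilities of the structures are typically wrong by an amount of order $1/q$, while the time to reach equilibrium is exponential in $q$. Reducing the error to $\epsilon$ by taking $q$ large therefore costs time $\exp(c/\epsilon)$. Can two scalar parameters correct all of these probabilities at a fixed large value of $q$?

They can. For large $q$ the network behaves like a Markov chain on the grid. A small change of temperature excites the modes of this chain, and the modes decay at different rates, so changes made at different times have independent effects on the output. We prove by an algebraic argument that these effects generically span all directions. A fixed point argument then transfers exact control from the chain to the diffusion.

Section~\ref{sec:setup} fixes notation and previews the results. Section~\ref{sec:basic} describes the landscape of $Q$. Section~\ref{sec:constant} treats constant parameters and the limiting chain. Section~\ref{sec:schedules} constructs the schedules and proves the lower bound, and Section~\ref{sec:discussion} discusses the scope of the results.

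\section{The formal setting and a preview of the results}\label{sec:setup}

There are $F\ge2$ fillers and $R\ge1$ roles. A state is $y=(y_1,\dots,y_R)\in\RR^N$, where $N=FR$ and $y_\rho\in\RR^F$ has coordinates $y_{i\rho}$. The grid is $\G=\{e_1,\dots,e_F\}^R$, and we put $n=|\G|-1$. Write $[y]$ for the grid point nearest to $y$, with ties broken by a fixed rule. The Harmony $H$ is a polynomial of degree at most two. The quantization Harmony of Tupper et al.\ (2018) is $Q=-U$, where
\[
U(y)=\sum_\rho V(y_\rho),\qquad V(u)=\tfrac12(|u|^2-1)^2+\tfrac12\sum_i u_i^2(1-u_i)^2 .
\]
With $B$ a standard Brownian motion, the dynamics is
\begin{equation}\label{sde}
dy=\big(\nabla H(y)-q(t)\nabla U(y)\big)\,dt+\sqrt{2T(t)}\,dB .
\end{equation}
A \emph{schedule} of duration $\tend$ is a pair of deterministic, nonnegative, piecewise continuous functions $q,T$ on $[0,\tend)$, bounded on compact subintervals. Since $y\cdot\nabla U$ is bounded below, solutions do not explode.

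Let $\pi_\beta$ be the probability vector on $\G$ proportional to $e^{\beta H}$. We fix a target temperature $T_*=1/\beta_*>0$ and write $\pi_*=\pi_{\beta_*}$. Two numbers will recur:
\[
a_*=\frac{3+\sqrt{33}}{12}=0.7287\ldots,\qquad \Gamma=\frac{75-11\sqrt{33}}{288}=0.0410\ldots<\frac1{24}.
\]
Two grid points form an \emph{edge} $\ell=\{x,x'\}$, written $x\sim x'$, if they differ in exactly one role. If they have fillers $i$ and $j$ there, let $z_\ell$ be the state that equals $a_*(e_i+e_j)$ in that role and agrees with them in the others. Define a Markov generator on $\G$, reversible for $\pi_\beta$, by
\[
L_\beta f(x)=\sum_{x'\sim x}e^{\beta(H(z_{\{x,x'\}})-H(x))}\big(f(x')-f(x)\big).
\]
Let $h$ be the restriction of $H$ to $\G$. We call $H$ \emph{regular} if
\begin{equation}\label{regular}
1,\ h,\ L_{\beta_*}h,\ \dots,\ L_{\beta_*}^{n-1}h\quad\text{are linearly independent.}
\end{equation}
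This is an instance of Kalman's rank condition from control theory. We will establish the following.

\medskip\noindent{\bf Fact 1} (Theorem~\ref{thm:regular}). Almost every $H$ is regular. Every $H$ that is nonconstant on $\G$ becomes regular after an arbitrarily small change that does not alter its values on $\G$.

\medskip\noindent{\bf Fact 2} (Theorem~\ref{thm:exact}, the main result). If $H$ is regular, there is a piecewise constant schedule of finite duration for which $[y(\tend)]$ has distribution exactly $\pi_*$.

\medskip\noindent{\bf Fact 3} (Theorem~\ref{thm:converge}). If $H$ is regular, there is a schedule of duration $O(\epsilon^{-1/9})$ under which $y(t)$ converges to a grid point with probability at least $1-\epsilon$. Given that it does so, the limit has distribution exactly $\pi_*$.

\medskip\noindent{\bf Fact 4} (Theorems~\ref{thm:opt} and \ref{thm:lower}). Convergence to a maximizer of $H$ on $\G$ with probability $1-\epsilon$ is possible in time polynomial in $1/\epsilon$. For an open set of $H$, no schedule of bounded temperature achieves subpolynomial time from all initial states, either here or in Fact~3.

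\medskip
Below, $\|\cdot\|$ is the total variation distance. Positive constants $c,C$ may change from line to line. They never depend on $\epsilon$, on the initial state, or on the large parameter $\lambda=q/T$.

\section{Basic Properties of the Quantization Harmony}\label{sec:basic}

The critical points of $V$ can be listed completely. One of them is a local minimum that encodes no filler. By \emph{the flow} we mean gradient descent on $V$ or on $U$.

\begin{lem}\label{lem:landscape}
The function $V$ has finitely many critical points, all nondegenerate.
\begin{enumerate}
\item Its local minima are $e_1,\dots,e_F$ and one point $m$ with equal negative coordinates. Moreover $V(m)>3/8$.
\item Apart from the $e_i$, the only critical points with $V\le\Gamma$ are the points $a_*(e_i+e_j)$, $i\ne j$. They have value $\Gamma$ and index one, and the two unstable branches of the flow end at $e_i$ and $e_j$.
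\item Every $u$ is joined to $e_1$ by a path on which $V\le V(u)+\Gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
We have
\[
\partial_iV=u_i(2u_i^2-3u_i+2|u|^2-1),\qquad \partial_i\partial_jV=\delta_{ij}(2|u|^2-1-6u_i+6u_i^2)+4u_iu_j .
\]
The origin has value $1/2$ and Hessian $-I$. At any other critical point the nonzero coordinates are roots of $2a^2-3a+2|u|^2-1$, and the discriminant forces $|u|^2\le17/16$. Two distinct roots would sum to $3/2$, giving $|u|^2\ge9/8$. So the nonzero coordinates, say $k$ of them, have a common value $a$ with $(2k+2)a^2=3a+1$. That is,
\[
a=a_k^+=\frac{2}{\sqrt{17+8k}-3}\qquad\text{or}\qquad a=a_k^-=\frac{-2}{\sqrt{17+8k}+3}.
\]
The $a_k^+$ decrease from $a_1^+=1$, and $a_2^+=a_*<3/4$. The $a_k^-$ increase concavely from $a_1^-=-1/4$. The Hessian has eigenvalues
\[
a(3-2a)\ \ (F-k\text{ times}),\qquad a(4a-3)\ \ (k-1\text{ times}),\qquad 3a+2\ \ (\text{once}).
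\]
None is zero, and the index is $k-1$ for $a_k^+$ and $F-k$ for $a_k^-$. The critical value is
\[
v(a)=\tfrac18(1-a)^2(3+2a),\qquad\text{with}\quad v'(a)=-\tfrac14(1-a)(2+3a).
\]
Thus $v$ is strictly decreasing on $[-1/4,1]$, with $v(0)=3/8$ and $v(a_*)=\Gamma$. This proves part~1, with $m=a_F^-(1,\dots,1)$, and the list in part~2.

The hyperplanes $u_i=0$ and $u_i=u_j$ are invariant under the flow. The unstable branches at $a_*(e_i+e_j)$ lie in the span of $e_i,e_j$, on opposite sides of $u_i=u_j$. They end at critical points of lower value, hence at $e_i$ and $e_j$.

Next consider $a_{F-1}^-(0,1,\dots,1)$, which has index one and unstable direction $e_1$. The critical points of lower value are $m$ and those with $a>0$. Since the flow preserves the signs of coordinates, one branch ends at $m$ and the other at $e_1$. As $|v'|\le1/2$ on $[-1/4,0]$, the resulting path from $m$ to $e_1$ rises above $V(m)$ by at most
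\[
\tfrac12(a_F^--a_{F-1}^-)\le\tfrac12(a_2^--a_1^-)<0.011<\Gamma .
\]
From any $u$ we can descend to a local minimum by following the flow and stepping downhill at any other critical point. The paths just found then give part~3.
\end{proof}

It follows that $\{U<\Gamma\}$ has one component $\mc W_x$, the \emph{well} of $x$, for each $x\in\G$. The critical points of $U$ at level $\Gamma$ are the $z_\ell$, and $z_{\{x,x'\}}$ connects $\mc W_x$ to $\mc W_{x'}$. Near a noncritical point of that level the sublevel set is connected. Hence the closures of the wells cover $\{U\le\Gamma\}$ and meet only at the $z_\ell$. By symmetry, the numbers
\[
D_0=\det\nabla^2U(x),\qquad D_1=|\det\nabla^2U(z_\ell)|
\]
and the negative eigenvalue $-\omega$ of $\nabla^2U(z_\ell)$ do not depend on $x$ or $\ell$. We also record that
\begin{equation}\label{growth}
U(y)\ge c\,\dist(y,\G)^2,\qquad y\cdot\nabla U(y)\ge c|y|^4-C,\qquad \nabla^2U\ge-CI .
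\end{equation}

\section{Mathematical Results for Constant Parameters}\label{sec:constant}

Put $\beta=1/T$, $\lambda=q/T$ and $\Psi=\lambda U-\beta H$. In the clock $s=Tt$, equation \eqref{sde} becomes $dy=-\nabla\Psi\,ds+\sqrt2\,dB$. Let $P_s=P_s^{\beta,\lambda}$ be its semigroup, $\mc L$ its generator, and $\mu=\mu_{\beta,\lambda}=Z^{-1}e^{-\Psi}dy$ its reversible law. For the cell $\mc C_x=\{y:[y]=x\}$, Laplace's method gives
\begin{equation}\label{laplace}
\int_{\mc C_x}e^{-\Psi}dy=(2\pi/\lambda)^{N/2}D_0^{-1/2}e^{\beta H(x)}\big(1+b_x/\lambda+O(\lambda^{-2})\big),
\end{equation}
uniformly for $\beta$ in compact subsets of $\RR$. Here $b_x$ is $\frac12\beta^2\nabla H(x)^T[\nabla^2U(x)]^{-1}\nabla H(x)$ plus an affine function of the coefficients of $H$.

The first two theorems of this section adapt standard methods. We prove them because we need uniformity in $\beta$.

\subsection{For fixed $q,T$, the rate of convergence to equilibrium}

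\begin{thm}\label{thm:mix}
For each $\delta>0$ there is a $C$, depending only on $\delta,F,R$ and a bound on the coefficients of $H$, with the following property. If $\lambda\ge1$, $0\le\beta\le\lambda$, $k\in\mathbb N$ and $s\ge kCe^{(\Gamma+\delta)\lambda+C\beta}$, then $\|\nu P_s-\nu'P_s\|\le2^{-k}$ for all initial laws $\nu,\nu'$.
\end{thm}

\begin{proof}
We first prove a Poincar\'e inequality by the path method of Holley et al.\ (1989). Let $S=\frac14|\nabla\Psi|^2-\frac12\Delta\Psi$. By \eqref{growth}, $S\ge-C\lambda$ everywhere and $S\ge1$ outside a fixed closed ball $D$. Integration by parts gives $\int Sf^2d\mu\le\int|\nabla f|^2d\mu$, so
\begin{equation}\label{outside}
\int f^2d\mu\le\int|\nabla f|^2d\mu+C\lambda\int_Df^2d\mu .
\end{equation}
Fix a ball $O$ about $(e_1,\dots,e_1)$ on which $U\le\delta$, and subtract from $f$ its Lebesgue mean over $O$. Given $y\in D$, apply part~3 of Lemma~\ref{lem:landscape} to one role at a time and thicken the resulting path. This gives a ball $O_y$ about $y$, and a connected finite union of open balls that contains $O_y\cup O$ and on which $U\le\inf_{O_y}U+\Gamma+\delta$. The Poincar\'e inequality for Lebesgue measure on that union yields
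\[
\int_{O_y}f^2d\mu\le Ce^{(\Gamma+\delta)\lambda+C\beta}\int|\nabla f|^2d\mu .
\]
Finitely many $O_y$ cover $D$. By \eqref{outside}, $\mu$ has Poincar\'e constant at most $C_P=C\lambda e^{(\Gamma+\delta)\lambda+C\beta}$.

By It\^o's formula and \eqref{growth}, $M(s)=\EE|y(s)|^2$ satisfies $M'\le\lambda(C-cM^2)$. So $M(1)\le C$ from every starting point, and $y(1)$ lies in a fixed ball with probability at least $7/8$. Let $p_s$ be the transition density. Since $\mc L$ is conjugate to $\Delta-S$, the Feynman--Kac formula gives $p_2(y,y)\le e^{C\lambda}$. For $y$ in the fixed ball, reversibility then gives
\[
\|p_1(y,\cdot)/\mu\|_{L^2(\mu)}^2=p_2(y,y)/\mu(y)\le e^{C\lambda}.
\]
Hence $\|P_s(y,\cdot)-\mu\|\le1/4$ for all $y\in\RR^N$ once $s\ge2+C\lambda C_P$. Over such a time the distance between any two laws is at least halved. Iterate, and absorb the powers of $\lambda$ by starting with a smaller $\delta$.
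\end{proof}

\subsection{For fixed $T$, as $q\to\infty$, convergence to a Markov chain on the grid}

Let $\nu_x=\mu_{0,\lambda}(\cdot\mid\mc C_x)$, and lift a vector $p$ on $\G$ to the measure $\Lambda p=\sum_xp(x)\nu_x$. As $\lambda\to\infty$ we have $e^{\beta(H-H(x))}\to1$ in $L^1(\nu_x)$. Together with \eqref{laplace}, this gives
\begin{equation}\label{lift}
\|\mu_{\beta,\lambda}(\cdot\mid\mc C_x)-\nu_x\|\to0,\qquad\|\mu_{\beta,\lambda}-\Lambda\pi_\beta\|\to0,
\end{equation}
locally uniformly in $\beta$. The time scale for transitions between wells is
\[
\theta=\frac{2\pi}{\omega\lambda}\sqrt{D_1/D_0}\;e^{\Gamma\lambda}.
\]

\begin{thm}\label{thm:chain}
As $\lambda\to\infty$, $\|(\Lambda p)P^{\beta,\lambda}_\theta-\Lambda(pe^{L_\beta})\|\to0$, uniformly over probability vectors $p$ and over $\beta$ in compact sets.
\end{thm}

The saddle estimates below are those behind the Eyring--Kramers formula (Bovier et al., 2004). The variational passage to a chain is in the manner of Peletier, Savar\'e, and Veneroni (2010).

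\begin{proof}
It suffices to fix $p$ and take a sequence $\lambda\to\infty$ along which $\beta$ converges. In objects defined on $\G$ we use the limiting value of $\beta$. For $f:\G\to\RR$ let $Jf(y)=f([y])$. Define
\[
\mc E(u)=\theta\int|\nabla u|^2d\mu,\qquad \mc D(f)=\sum_{\ell=\{x,x'\}}c_\ell\,(f(x)-f(x'))^2,\qquad c_\ell=\frac{e^{\beta H(z_\ell)}}{\sum_xe^{\beta H(x)}} .
\]
Then $\mc D$ is the Dirichlet form of $L_\beta$ in $L^2(\pi_\beta)$.

Near $z_\ell$, with $\ell=\{x,x'\}$, take Morse coordinates $\xi=(\xi_1,\xi')$ whose axes at $z_\ell$ are eigenvectors of the Hessian, so that $U=\Gamma-\frac12\xi_1^2+\frac12|\xi'|^2$. At $z_\ell$ we have $|\nabla\xi_1|^2=\omega$, $|\partial y/\partial\xi_1|^2=1/\omega$ and $dy=D_1^{-1/2}d\xi$. Orient $\xi_1$ so that the cone $\xi_1<-|\xi'|$ lies in $\mc W_x$ and the cone $\xi_1>|\xi'|$ in $\mc W_{x'}$.

\emph{Step 1: for each $f$ there are $u_\lambda$ with $\|u_\lambda-Jf\|_{L^2(\mu)}\to0$ and $\mc E(u_\lambda)\to\mc D(f)$.}
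Take smooth cutoffs $\chi_\ell$ with small disjoint supports in the charts, equal to $1$ on open neighborhoods $O_\ell$ of $z_\ell$. The sets $\overline{\mc W_x}\setminus\bigcup_\ell O_\ell$ are compact and disjoint. Choose $f_0\in C_c^\infty$ equal to $f(x)$ on a small neighborhood $O_x$ of each. With $\Phi$ the standard normal distribution function, set
\[
f_\ell=f(x)+(f(x')-f(x))\Phi(\sqrt\lambda\,\xi_1),\qquad u_\lambda=f_0+\sum_\ell\chi_\ell(f_\ell-f_0).
\]
These functions are uniformly bounded and equal $Jf$ near $\G$, which gives the convergence in $L^2(\mu)$. On $O_\ell$,
\[
|\nabla u_\lambda|^2e^{-\lambda U}=(f(x)-f(x'))^2\,\frac{\lambda}{2\pi}\,|\nabla\xi_1|^2e^{-\lambda\Gamma-\lambda|\xi|^2/2}.
\]
By \eqref{laplace}, the contribution of $O_\ell$ to $\mc E$ tends to $c_\ell(f(x)-f(x'))^2$.

On $O_x$ the gradient vanishes off the supports of the $\chi_\ell$. On $O_x\cap\operatorname{supp}\chi_\ell$, the coordinate $\xi_1$ is bounded away from zero and has the sign belonging to $x$. Thus $|\nabla u_\lambda|^2\le C\lambda e^{-\lambda\xi_1^2}$ there, and $|\nabla u_\lambda|^2e^{-\lambda U}\le C\lambda e^{-(\Gamma+c)\lambda}$. The last bound also holds outside all the $O_x$ and $O_\ell$, where $U\ge\Gamma+c$. The supports lie in a fixed compact set, so these regions contribute $o(1)$.

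\emph{Step 2: if $\sup|u_\lambda|$ and $\mc E(u_\lambda)$ are bounded, then along a subsequence there is an $f$ with $\|u_\lambda-Jf\|_{L^2(\mu)}\to0$ and $\liminf\mc E(u_\lambda)\ge\mc D(f)$.}
Let $f_\lambda(x)$ be the Lebesgue mean of $u_\lambda$ over a fixed small ball about $x$, and pass to a subsequence with $f_\lambda\to f$. Any compact $K\subset\mc W_x$ lies, together with that ball, in a connected finite union of open balls on which $U\le\Gamma-c$. The Lebesgue integral of $|\nabla u_\lambda|^2$ over the union is exponentially small, so Poincar\'e's inequality gives
\begin{equation}\label{flat}
\int_K(u_\lambda-f_\lambda(x))^2dy\le C_Ke^{-c_K\lambda}.
\end{equation}
Since $\mu$ concentrates at $\G$ and has density at most $C\lambda^{N/2}$, the convergence in $L^2(\mu)$ follows.

Fix a small $r>0$. In the chart at $z_\ell$, for $r\le a\le2r$ and $|\xi'|\le r/2$, the Cauchy--Schwarz inequality gives
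\[
\big(u_\lambda(a,\xi')-u_\lambda(-a,\xi')\big)^2\le\sqrt{2\pi/\lambda}\int_{-2r}^{2r}(\partial_{\xi_1}u_\lambda)^2e^{\lambda\xi_1^2/2}\,d\xi_1 .
\]
Average over $a$ and integrate against $(\lambda/2\pi)^{(N-1)/2}e^{-\lambda|\xi'|^2/2}d\xi'$. The points $(\pm a,\xi')$ range over compact subsets of the two wells, so by \eqref{flat} the left side tends to $(f(x)-f(x'))^2$. On this box $|\nabla u_\lambda|^2\ge(1-Cr)\omega(\partial_{\xi_1}u_\lambda)^2$, and the Jacobian and $e^{\beta H}$ are within factors $1\pm Cr$ of their values at $z_\ell$. The box therefore contributes at least $(1-Cr)c_\ell(f(x)-f(x'))^2-o(1)$ to $\mc E(u_\lambda)$. Sum over $\ell$ and let $r\to0$.

\emph{Step 3: semigroups.}
Let $\mc R=(1-\theta\mc L)^{-1}$ and $\mc R_0=(1-L_\beta)^{-1}$. For $g:\G\to\RR$, the function $\mc RJg$ is bounded by $\max|g|$ and minimizes $\mc E(u)+\|u-Jg\|^2_{L^2(\mu)}$. By Steps 1 and 2, each of its subsequential limits $f$ minimizes $\mc D(f)+\|f-g\|^2_{L^2(\pi_\beta)}$, and so equals $\mc R_0g$. Hence $\|\mc RJg-J\mc R_0g\|_{L^2(\mu)}\to0$.

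Both resolvents are self-adjoint with spectrum in $[0,1]$. The convergence extends by induction to their powers, and by polynomial approximation to continuous functions of them. Taking the function $r\mapsto e^{1-1/r}$ gives $\|P_\theta Jg-Je^{L_\beta}g\|_{L^2(\mu)}\to0$. By reversibility, the two semigroups also evolve densities with respect to $\mu$ and $\pi_\beta$. Take $g=p/\pi_\beta$ and use \eqref{lift}.
\end{proof}

We can now quantify the cost of sampling with a large constant $q$.

\begin{cor}\label{cor:slow}
For almost every $H$ there are $c,q_0>0$ with the following property. Let $T\equiv T_*$ and let $q\ge q_0$ be constant. If $\epsilon<c$ and the law of $[y(t)]$ is within $\epsilon$ of $\pi_*$ from every initial state, then $t\ge e^{c/\epsilon}$.
\end{cor}

\begin{proof}
Take $x,x'\in\G$ with $x_{11}=1$ and $x'_{11}=0$. At $H=y_{11}$ the quadratic parts of $b_x$ and $b_{x'}$ are $\beta_*^2/10$ and $\beta_*^2/2$. So $b_x-b_{x'}$ is a nonzero polynomial in the coefficients of $H$, and is nonzero for almost every $H$. Averaging the hypothesis over the initial law $\mu$ and using \eqref{laplace} gives $\lambda\ge c/\epsilon$.

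Now start from $\mu(\cdot\mid\mc C_x)$. By the spectral theorem, the probability of lying in $\mc C_x$ is nonincreasing in time. At $s=\theta$ it tends to $e^{L_{\beta_*}}(x,x)>\pi_*(x)$, by Theorem~\ref{thm:chain}. For small $\epsilon$ we must therefore have $T_*t>\theta$.
\end{proof}

\subsection{For almost every $H$, controllability of the chain}

Let $\mc K$ be the space of polynomials of degree at most two that vanish on $\G$. Adding $K\in\mc K$ to $H$ changes the rates of the chain but not its Boltzmann distribution.

\begin{thm}\label{thm:regular}
If $H$ is nonconstant on $\G$, then $H+K$ is regular for all $K$ in an open subset of $\mc K$ of full measure. The regular functions also form an open set of full measure among all Harmony functions.
\end{thm}

The proof uses the principle that an irreducible characteristic polynomial forces controllability, which appears for graphs in Godsil (2012). The work lies in proving irreducibility from the few parameters in $\mc K$, when there may be exponentially many edges.

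\begin{proof}
The determinant of the vectors in \eqref{regular} is real analytic in the coefficients of the Harmony. Both claims follow once we find one $K$ for which it is nonzero. Consider
\[
K(y)=\sum_\rho\sum_{i<j}A_{\rho ij}\,y_{i\rho}y_{j\rho}+\sum_{\rho\ne\rho'}\sum_kA'_{\rho\rho'k}\Big(\sum_iy_{i\rho}-1\Big)y_{k\rho'} .
\]
Put $X_{\rho ij}=\exp(\beta_*a_*^2A_{\rho ij})$ and $Y_{\rho\rho'k}=\exp(\beta_*(2a_*-1)A'_{\rho\rho'k})$. These variables take arbitrary positive values. Suppose the edge $\ell$ exchanges fillers $i<j$ in role $\rho$ and has filler $k(\rho')$ in each other role $\rho'$. Adding $K$ multiplies $c_\ell$ by
\[
M_\ell=X_{\rho ij}\prod_{\rho'\ne\rho}Y_{\rho\rho'k(\rho')} .
\]
The $M_\ell$ are distinct squarefree monomials. They have the following property.

\begin{itemize}
\item[$(*)$] Let $\ell,\ell'$ be equal or share a vertex. If the variables in $M_\ell M_{\ell'}$ are set to $1$ and all others to $0$, then the monomials of all other edges vanish.
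\end{itemize}
Indeed, edges that change different roles use disjoint families of variables. Edges that change the same role and share a vertex have the same $Y$ factors.

Let $E$ be the $n$-dimensional space of mean-zero functions in $L^2(\pi_*)$, and let $h_0=h-\pi_*(h)\ne0$. On $E$, the negative of the generator for $H+K$ is
\[
\mc Af=\sum_\ell M_\ell\langle w_\ell,f\rangle w_\ell,\qquad w_\ell=\sqrt{c_\ell}\,\Big(\frac{1_x}{\pi_*(x)}-\frac{1_{x'}}{\pi_*(x')}\Big)\quad\text{for }\ell=\{x,x'\}.
\]
Suppose that $h_0,\mc Ah_0,\dots,\mc A^{n-1}h_0$ are dependent for all positive $X,Y$. Then over the field $\RR(X,Y)$ they span a nonzero proper invariant subspace. So the characteristic polynomial of $\mc A$ has a monic factor of degree strictly between $0$ and $n$. By Gauss's lemma, this factor and its cofactor have coefficients in $\RR[X,Y]$. Let $\Sigma\in\RR[X,Y]$ be the sum of the roots of the factor.

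At every value of the variables, $\Sigma$ is a sum of some of the eigenvalues of $\mc A$. At positive values $\mc A$ is positive definite, because the graph is connected, and therefore
\begin{equation}\label{trace}
0<\Sigma<\operatorname{tr}\mc A=\sum_\ell|w_\ell|^2M_\ell .
\end{equation}
Every exponent vector of $\Sigma$ lies in the convex hull of those of the $M_\ell$. Otherwise, choose a separating linear functional that takes distinct values on the exponents of $\Sigma$. Sending the logarithms of the variables to infinity in that direction would violate \eqref{trace}. The hull is spanned by vertices of the unit cube, so it contains no other integer points. Consequently
\[
\Sigma=\sum_\ell\sigma_\ell|w_\ell|^2M_\ell
\]
for some real numbers $\sigma_\ell$.

Apply $(*)$ with $\ell=\ell'$. The only nonzero eigenvalue of $\mc A$ is then $|w_\ell|^2$, so $\sigma_\ell\in\{0,1\}$. Next suppose that $\ell,\ell'$ share a vertex, with $\sigma_\ell=1$ and $\sigma_{\ell'}=0$, and apply $(*)$ again. The nonzero eigenvalues of $\mc A$ are the two eigenvalues of the Gram matrix of $w_\ell,w_{\ell'}$. The number $\Sigma=|w_\ell|^2$ is neither zero nor their sum, so it is one of them. But $\langle w_\ell,w_{\ell'}\rangle\ne0$, and a diagonal entry of a nondiagonal symmetric $2\times2$ matrix is never an eigenvalue.

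Thus $\sigma_\ell$ agrees on edges that share a vertex, and hence on all edges. Then $\Sigma=0$ or $\Sigma=\operatorname{tr}\mc A$, contradicting \eqref{trace}.
\end{proof}

The determinant in \eqref{regular} is a finite linear combination of real exponentials in $\beta_*$. An $H$ that is regular at one target temperature is therefore regular at all but finitely many.

\section{Finite-time joint schedules for $q,T$}\label{sec:schedules}

\subsection{For bounded $q$, an exact Boltzmann sample}

We vary $q$ and $T$ together, keeping $\lambda=q/T$ fixed. For small $u\in\RR^n$, the $k$th of $n$ \emph{steps} uses $T_k=1/(\beta_*+u_k)$ and $q_k=\lambda T_k$ for a time $\theta/T_k$. The transition kernel of the $n$ steps is
\[
\mathbf P_u=P_\theta^{\beta_*+u_1,\lambda}\cdots P_\theta^{\beta_*+u_n,\lambda}.
\]
A \emph{readout} is a family of measurable functions $\phi_x\ge0$, $x\in\G$, with $\sum_x\phi_x\le1$. We think of $\phi_x(y)$ as the probability that the state $y$ produces the output $x$. The next lemma gains exactness in a finite-dimensional projection by a topological argument, a device used in the control of fluid equations by Agrachev and Sarychev (2005).

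\begin{lem}\label{lem:steer}
Let $H$ be regular and $0<r_0\le\beta_*/2$. There are $\epsilon_0,\lambda_0>0$ such that the following holds for $\lambda\ge\lambda_0$. Suppose that a law $\nu$ and a readout $\phi$ satisfy
\[
\|\nu-\mu_{\beta_*,\lambda}\|\le\epsilon_0,\qquad \nu_x(\phi_x)\ge1-\epsilon_0\quad\text{for all }x\in\G .
\]
Then for some $u$ with $|u|\le r_0$, the vector $(\nu\mathbf P_u\phi_x)_{x\in\G}$ is a positive multiple of $\pi_*$.
\end{lem}

\begin{proof}
Write $L=L_{\beta_*}$ and $G(u)=\pi_*e^{L_{\beta_*+u_1}}\cdots e^{L_{\beta_*+u_n}}$, so that $G(0)=\pi_*$. Differentiate the identity $\pi_\beta e^{L_\beta}=\pi_\beta$ at $\beta_*$, where $\partial_\beta\pi_\beta=h_0\pi_*$. This gives $\pi_*\,\partial_\beta e^{L_\beta}=(h_0\pi_*)(I-e^L)$. By reversibility, the density of $\partial_kG(0)$ with respect to $\pi_*$ is
\[
e^{(n-k)L}(I-e^L)h_0,\qquad k=1,\dots,n .
\]
The eigenvalues of $L$ on $E$ are negative. By regularity they are distinct, and $h_0$ has a nonzero component along each eigenvector. The Vandermonde determinant shows that the $n$ densities form a basis of $E$. Hence $A=DG(0)$ is an isomorphism from $\RR^n$ onto the vectors on $\G$ with sum zero. Fix $0<r\le r_0$ such that
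\[
|u-A^{-1}(G(u)-\pi_*)|\le r/2\qquad\text{for }|u|\le r .
\]

Let $\widetilde G(u)$ be the vector $(\nu\mathbf P_u\phi_x)_x$ divided by its sum. By \eqref{lift} and $n$ applications of Theorem~\ref{thm:chain}, $\|\nu\mathbf P_u-\Lambda G(u)\|\le\epsilon_0+o(1)$. Also $|\nu_{x'}(\phi_x)-\delta_{xx'}|\le\epsilon_0$. So $|\widetilde G(u)-G(u)|\le C\epsilon_0+o(1)$, uniformly in $u$, $\nu$ and $\phi$. Choose $\epsilon_0$ and $\lambda_0$ so that $|A^{-1}(\widetilde G-G)|\le r/2$ on the ball $|u|\le r$.

The map $\widetilde G$ is continuous. Indeed, in the clock $s$ all controls run for the same time $n\theta$. By Girsanov's theorem, the relative entropy between the path laws for $u$ and $u'$, started at one point, is at most $\frac14|u-u'|^2\,\EE\int_0^{n\theta}|\nabla H|^2ds$. The expectation is finite. Pinsker's inequality and dominated convergence over the starting point give continuity.

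Therefore $u\mapsto u-A^{-1}(\widetilde G(u)-\pi_*)$ maps the closed ball of radius $r$ continuously into itself. By Brouwer's theorem it has a fixed point, and there $\widetilde G(u)=\pi_*$.
\end{proof}

Our main result removes both limits from Theorem~4.2 of Tupper et al.\ (2018).

\begin{thm}\label{thm:exact}
Let $H$ be regular and $\delta>0$. There is a $q_0$ such that, for every $q_*\ge q_0$ and every initial law, some schedule satisfies
\[
\PP\big([y(\tend)]=x\big)=\frac{e^{H(x)/T_*}}{\sum_{x'\in\G}e^{H(x')/T_*}}\qquad\text{for all }x\in\G .
\]
The schedule is constant on each of $F^R$ intervals, and
\[
|T(t)-T_*|\le\delta,\qquad q(t)/T(t)=q_*/T_*,\qquad\tend\le e^{(\Gamma+\delta)q_*/T_*}.
\]
For $0<\epsilon\le1/2$, if the bound on $\tend$ is multiplied by $\log_2(1/\epsilon)$, the schedule can in addition be chosen so that the law of $[y(\tend)]$ is within $\epsilon$ of $\pi_*$ from every other initial law.
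\end{thm}

\begin{proof}
Put $\lambda=q_*/T_*$. Choose $r_0\le\beta_*/2$ so that $|u|\le r_0$ implies $|T_k-T_*|\le\delta$ for all $k$, and take $\epsilon_0$ from Lemma~\ref{lem:steer}. On the first interval use $(q_*,T_*)$ until any two initial laws have come within $\min(\epsilon_0,\epsilon)$ of each other. For the first assertion, take $\epsilon=1/2$. By Theorem~\ref{thm:mix}, this requires time at most $Ce^{(\Gamma+\delta/2)\lambda}\log_2(1/\epsilon)$.

The given initial law has now become a law $\nu$ within $\epsilon_0$ of $\mu_{\beta_*,\lambda}$. Apply the lemma with $\phi_x=1_{\mc C_x}$. These functions sum to $1$, so after the $n$ steps the law of $[y]$ is exactly $\pi_*$. From any other initial law it differs by at most $\epsilon$. The steps take time at most $C\theta$, and for large $q_0$ the constants are absorbed by $e^{\delta\lambda/2}$.
\end{proof}

Here $q_*$ does not depend on $\epsilon$. So the very task that needs time $e^{c/\epsilon}$ in Corollary~\ref{cor:slow} is accomplished in time $O(\log(1/\epsilon))$, with both parameters bounded.

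\subsection{As $q\to\infty$ in finite time, convergence to an exact sample}

The network can do the rounding itself. A \emph{quench} of length $\tau$ holds $T$ constant and sets $q(t)=1/(\tau-t)$ for $0\le t<\tau$. Let $\phi_x^\tau(y)$ be the probability that a quench started at $y$ converges to $x$ as $t\uparrow\tau$. Let $\mc B_x$ be the basin of attraction of $x$ under the flow.

\begin{lem}\label{lem:quench}
If $x\in\G$ and $y\in\mc B_x$, then $\phi^\tau_x(y)\to1$ as $\tau\to0$.
\end{lem}

\begin{proof}
In the clock $s=\log(\tau/(\tau-t))\in[0,\infty)$, the equation is
\[
dy=(-\nabla U+\tau e^{-s}\nabla H)\,ds+\sqrt\tau\,dM,\qquad M_s=\sqrt{2T}\int_0^se^{-s'/2}dB_{s'} .
\]
The law of $M$ does not depend on $\tau$, and $M_s$ converges almost surely. Fix a convergent path and put $w=y-\sqrt\tau(M_s-M_\infty)$. While $w$ stays in a bounded set,
\[
|\dot w+\nabla U(w)|\le C\big(\sqrt\tau\,|M_s-M_\infty|+\tau e^{-s}\big).
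\]
The right side tends to zero as $s\to\infty$, and also uniformly in $s$ as $\tau\to0$. Choose a ball about $x$ on which $(w-x)\cdot\nabla U(w)\ge c|w-x|^2$. The flow from the starting point enters its interior in finite time. By Gronwall's inequality so does $w$, for small $\tau$. The two inequalities then show that $w$ remains in the ball and tends to $x$. So for almost every path of $M$, the state converges to $x$ for all small $\tau$.
\end{proof}

\begin{thm}\label{thm:converge}
Let $H$ be regular. For every $0<\epsilon\le1/2$ and every initial law, there are $\epsilon'\in[0,\epsilon]$ and a schedule with $T\le2T_*$ and $\tend\le C\epsilon^{-1/9}$ such that
\[
\PP\Big(\lim_{t\uparrow\tend}y(t)=x\Big)=(1-\epsilon')\,\pi_*(x)\qquad\text{for all }x\in\G .
\]
Under any other initial law, the probability of each event concerning the limit changes by at most $\epsilon$.
\end{thm}

\begin{proof}
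Take $\epsilon_0$ from Lemma~\ref{lem:steer} with $r_0=\beta_*/2$. Let $\lambda$ be large and write $\mu=\mu_{\beta_*,\lambda}$. Stable manifolds of critical points other than local minima are null sets. So almost every point outside $\bigcup_x\mc B_x$ flows to a local minimum in which some role equals $m$, and has $U\ge V(m)$. Fix $\gamma\in(3/8,V(m))$. The set of such points has $\mu$-measure at most $Ce^{-\gamma\lambda}$. Also $\nu_x(\mc B_x)\to1$. By Lemma~\ref{lem:quench} and dominated convergence, there is a quench at temperature $T_*$, of length $\tau\le1$, for which
\[
\nu_x(\phi_x^\tau)\ge1-\epsilon_0\quad\text{for all }x,\qquad\mu(\psi)\le Ce^{-\gamma\lambda},\quad\text{where }\psi=1-\sum_x\phi^\tau_x .
\]
Run the dynamics at $(\lambda T_*,T_*)$ until any two initial laws are within $\min(\epsilon_0,\epsilon/2)$. Then perform the $n$ steps given by Lemma~\ref{lem:steer} for the readout $\phi^\tau$, and then quench. The asserted identity holds, with $\epsilon'\le\epsilon/2+\mu\mathbf P_u\psi$.

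To bound the last term, fix $\alpha<1$ with $\alpha^{n+1}\gamma\ge3/8$. By \eqref{laplace}, for $\beta,\beta'\in[0,2\beta_*]$ the density $d\mu_{\beta,\lambda}/d\mu_{\beta',\lambda}$ is bounded in $L^{1/(1-\alpha)}(\mu_{\beta',\lambda})$, uniformly for large $\lambda$. H\"older's inequality gives
\[
\mu_{\beta,\lambda}(f)\le C\mu_{\beta',\lambda}(f)^\alpha\qquad\text{whenever }0\le f\le1 .
\]
Use this before each step to change to the invariant law of that step, and once more at the end to return to $\mu$. We obtain $\mu\mathbf P_u\psi\le C\mu(\psi)^{\alpha^{n+1}}\le Ce^{-3\lambda/8}$.

Thus $\lambda=\frac83\log(1/\epsilon)+C$ gives $\epsilon'\le\epsilon$. By Theorem~\ref{thm:mix}, the duration is at most $C\epsilon^{-8(\Gamma+\delta)/3}\log(1/\epsilon)$ for any fixed $\delta>0$. Since $8\Gamma/3<1/9$, a small $\delta$ gives the stated bound.
\end{proof}

\subsection{As $q\to\infty$ in finite time, convergence to the global maximum}

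Theorem~4.4 of Tupper et al.\ (2018) is stated with probability one, but the result it invokes gives convergence in law, and it must be read in that sense. Indeed, if $y(t)$ converged to a critical point at fixed $q$, the independent Gaussian vectors $\int_k^{k+1}\sqrt{2T}\,dB$ would tend to zero. For $T=c/\log t$ their norms exceed $\sqrt c$ with probability $k^{-1/4+o(1)}$, so almost surely they do so infinitely often.

The next theorem gives convergence of the trajectory to the grid point itself, so the tolerance $\eta$ disappears from the running time. Exploring at a constant temperature and then quenching is the strategy analyzed by Kontoyiannis and Meyn (2026). Here the quench raises $q$, which also removes the displacement of the maximum from the grid. Regularity is not needed.

\begin{thm}\label{thm:opt}
Let $g>0$ be the gap between the two largest distinct values of $H$ on $\G$. For $0<\epsilon\le1/2$ there is a schedule with constant $T\le1$, nondecreasing $q$, and $\tend\le C_H\,\epsilon^{-C/g^2}$ such that, from every initial state, $y(t)$ converges to a maximizer of $H$ on $\G$ with probability at least $1-\epsilon$. Here $C$ depends only on $F,R$ and a bound on the coefficients of $H$.
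\end{thm}

\begin{proof}
Let $H^*=\max_\G H$ and $d=\dist(y,\G)$. Let $\mc B$ be the union of the basins of the maximizers. By \eqref{growth}, for large $q$,
\[
H(y)-qU(y)\le H([y])+C(d+d^2)-cqd^2\le H([y])+C/q-cqd^2/2 .
\]
Outside $\mc B$, either $H([y])\le H^*-g$ or $d\ge c$. Take $q=C_1/g$ with $C_1$ large. Since $g\le C$, we get $q\ge1$ and $H-qU\le H^*-3g/4-d^2$ outside $\mc B$. Near a maximizer, $H-qU\ge H^*-g/4$. Therefore $\mu_{\beta,q\beta}(\mc B^c)\le C_He^{-\beta g/2}$ for $\beta\ge1$.

Choose $\beta=\max\{1,(2/g)\log(3C_H/\epsilon)\}$, and run at $(q,1/\beta)$ until the law is within $\epsilon/3$ of equilibrium. By Theorem~\ref{thm:mix} this takes time at most $C\beta e^{Cq\beta}\log(1/\epsilon)$, which is bounded as stated. Then quench, with $\tau\le1/q$. By Lemma~\ref{lem:quench}, for small $\tau$ a quench from equilibrium converges to a maximizer with probability at least $1-2\epsilon/3$.
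\end{proof}

\subsection{For arbitrary joint schedules, a polynomial lower bound}

Let $\bar m=(m,\dots,m)\in\RR^N$. Its distance to every grid point is the same, and exceeds $1$. The schedules below need not be monotone, may depend on $H$, and may take $q$ arbitrarily large.

\begin{thm}\label{thm:lower}
For every $H$ there is a $q_0\ge0$ with the following property. For each $\bar T$ there is a $C$ such that every schedule with $q\ge q_0$ and $T\le\bar T$, started at $\bar m$, satisfies
\[
\PP\big(\dist(y(t),\G)\ge1/2\big)\ge(2+t)^{-C}\qquad\text{for all }t<\tend .
\]
One can take $q_0=0$ on an open set of Harmony functions. For every $H_0$, this set contains $H_0-\kappa|y-\bar m|^2$ for all large $\kappa$.
\end{thm}

The proof looks at the last moment when the noise is appreciable. It uses coupling by change of measure, as in Arnaudon, Thalmaier, and Wang (2006).

\begin{proof}
Move the origin to $\bar m$. Use the clock $s=\int(1+q)\,dt$, and let $S$ be its value at time $t$. With $\alpha=1/(1+q)$ and $\vartheta=\alpha T$,
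\[
dy=D_s(y)\,ds+\sqrt{2\vartheta_s}\,dB,\qquad D_s=\alpha_s\nabla H-(1-\alpha_s)\nabla U,\qquad\int_0^S\vartheta_s\,ds\le\bar Tt .
\]
Fix $r\le1/2$ with $y\cdot\nabla U\ge c|y|^2$ for $|y|\le r$. We use three bounds, uniform in $s$:
\begin{enumerate}
\item[(i)] $y\cdot D_s(y)\le-c$ for $r/8\le|y|\le r$;
\item[(ii)] $y\cdot D_s(y)\le C-c|y|^2$ for all $y$;
\item[(iii)] $(y-y')\cdot(D_s(y)-D_s(y'))\le C|y-y'|^2$ for all $y,y'$.
\end{enumerate}
By \eqref{growth} they hold whenever $\alpha$ is small, which determines $q_0$. They hold for all $\alpha\in[0,1]$ if $\nabla H$ itself satisfies them. That is an open condition on $H$, and it is met by the functions in the last sentence of the theorem.

Call a time interval \emph{quiet} if the increments of $\int\sqrt{2\vartheta}\,dB$ over its subintervals of length at most one have norm at most $a$. Let $\varrho\in\{r/4,3r/4\}$. By (i), the noiseless equation preserves the ball $|y|\le\varrho$ and maps it in unit time into $|y|\le\varrho-c$. During a quiet interval, Gronwall's inequality bounds the effect of the noise over unit time by $Ca$. So for a small constant $a$, a solution that starts a quiet interval with $|y|\le\varrho$ has $|y|\le\varrho+r/4$ throughout it.

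Put $v=\delta/\log(2+t)$, with $\delta$ a small constant, and set $\vartheta=0$ after $S$. Let $s_0$ be the last time at which $\int_{s_0}^{s_0+1}\vartheta\ge v$. By continuity, equality holds there. If there is no such time, put $s_0=0$. In both cases the numbers $v_k=\int_{s_0+k}^{s_0+k+1}\vartheta$ are at most $v$, and their sum is at most $\bar Tt$. The function $v^{-1}e^{-c/v}$ is increasing for small $v$. By the Gaussian maximal inequality, $[s_0,S]$ fails to be quiet with probability at most
\[
\sum_kCe^{-c/v_k}\le C\bar Tt\,v^{-1}e^{-c/v}\le\tfrac12,
\]
where the last bound holds for all $t$ if $\delta$ is small. If no unit interval had integral at least $v$, this finishes the proof.

Otherwise, (ii) gives $\EE|y(s_0)|^2\le C$, so $|y(s_0)|\le C$ with probability at least $1/2$. Condition on such a value. Let $y'$ solve the equation from $y'(s_0)=0$. Let $Y$ start from $y(s_0)$, with the same noise and with the additional drift $-C_2\vartheta_s(Y-y')/v$ until time $s_1=\min(s_0+1,S)$. By (iii),
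\[
|Y(s)-y'(s)|\le C\exp\Big(-\frac{C_2}{v}\int_{s_0}^s\vartheta\Big),\qquad s_0\le s\le s_1 .
\]
Choose the constant $C_2$ so that this is at most $r/4$ at $s_1$. If $[s_0,S]$ is quiet, then $|y'(s_1)|\le r/2$, hence $|Y(s_1)|\le3r/4$, and hence $|Y(S)|\le r$.

The process $Y$ solves the original equation driven by $B+\int\psi\,ds$, for an adapted $\psi$ with the deterministic bound $\int|\psi|^2ds\le C/v$. Girsanov's theorem and the Cauchy--Schwarz inequality give, for the conditional probabilities,
\[
\tfrac14\le\PP(|Y(S)|\le r)^2\le e^{C/v}\,\PP(|y(S)|\le r).
\]
So the unconditional probability that $|y(S)|\le r$ is at least $\frac18e^{-C/v}\ge(2+t)^{-C}$.
\end{proof}

By Fatou's lemma, the trajectory fails to converge to the grid with probability at least $(2+\tend)^{-C}$. Failure probability $\epsilon$ therefore requires $\tend\ge\epsilon^{-1/C}-2$. The open set in the theorem contains regular functions, by Theorem~\ref{thm:regular}. Thus the polynomial dependence on $1/\epsilon$ in Theorems~\ref{thm:converge} and \ref{thm:opt} is optimal up to the value of the exponent.

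\section{Discussion}\label{sec:discussion}

The two parameters of GSC suffice to give every structure exactly its Boltzmann probability in finite time. If the network must also settle on the grid, the best worst-case time at bounded temperature is $\epsilon^{-\Theta(1)}$, for sampling and optimization alike. The obstacle is a local maximum of $Q$ off the grid.

Two features of Theorem~\ref{thm:exact} cannot be removed for piecewise constant schedules with $T>0$. First, some hypothesis on $H$ is needed. Let $F=R=2$, let $H$ depend on the first role only, and start the second role at $e_1$. By reflection, the probabilities of its two fillers differ by the probability that it has not yet met the diagonal. This is positive at every finite time, whereas $\pi_*$ makes the two fillers equally likely.

Second, the schedule must depend on $H$. Fix a schedule and an initial law, and replace $H$ by $H+\zeta y_{11}$. The Girsanov density is $\exp(\zeta X-\frac12\zeta^2\EE X^2)$ with $X$ a centered Gaussian variable, so all output probabilities are entire functions of $\zeta$. The Boltzmann probability that $x_{11}=1$ is a logistic function of $\zeta$, which has complex poles. So no single schedule is exact on an open set of Harmony functions.

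Our bounds concern accuracy for a fixed problem. The sampling schedules have $F^R-1$ adjustable values, obtained from a fixed point theorem, and we make no claim that they can be computed efficiently as $R$ grows. The exponent $1/9$ is independent of $F$, $R$, $H$ and $T_*$, but the constant in front is not. We have not determined the best exponents, nor the cost of approximate sampling when $H$ is not regular and may not be altered off the grid.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Agrachev, A. A., \& Sarychev, A. V. (2005). Navier--Stokes equations: Controllability by means of low modes forcing. \emph{Journal of Mathematical Fluid Mechanics, 7}, 108--152.
\item Arnaudon, M., Thalmaier, A., \& Wang, F.-Y. (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bulletin des Sciences Math\'ematiques, 130}, 223--233.
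\item Bovier, A., Eckhoff, M., Gayrard, V., \& Klein, M. (2004). Metastability in reversible diffusion processes I: Sharp asymptotics for capacities and exit times. \emph{Journal of the European Mathematical Society, 6}, 399--424.
\item Catoni, O. (1992). Rough large deviation estimates for simulated annealing: Application to exponential schedules. \emph{Annals of Probability, 20}, 1109--1146.
\item Chiang, T.-S., Hwang, C.-R., \& Sheu, S.-J. (1987). Diffusion for global optimization in $\RR^n$. \emph{SIAM Journal on Control and Optimization, 25}, 737--753.
\item Cho, P. W., Goldrick, M., \& Smolensky, P. (2017). Incremental parsing in a continuous dynamical system: Sentence processing in Gradient Symbolic Computation. \emph{Linguistics Vanguard, 3}(1).
\item Gal, A., \& Raz, O. (2020). Precooling strategy allows exponentially faster heating. \emph{Physical Review Letters, 124}, 060602.
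\item Godsil, C. (2012). Controllable subsets in graphs. \emph{Annals of Combinatorics, 16}, 733--744.
\item Gu\'ery-Odelin, D., Jarzynski, C., Plata, C. A., Prados, A., \& Trizac, E. (2023). Driving rapidly while remaining in control: Classical shortcuts from Hamiltonian to stochastic dynamics. \emph{Reports on Progress in Physics, 86}, 035902.
\item Hajek, B. (1988). Cooling schedules for optimal annealing. \emph{Mathematics of Operations Research, 13}, 311--329.
\item Holley, R. A., Kusuoka, S., \& Stroock, D. W. (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{Journal of Functional Analysis, 83}, 333--347.
\item Kontoyiannis, I., \& Meyn, S. (2026). Fast PAC global optimization via restarted Langevin: Exploration, exploitation, and degenerate cooling. arXiv:2609.06196.
\item Pakman, A., \& Paninski, L. (2013). Auxiliary-variable exact Hamiltonian Monte Carlo samplers for binary distributions. \emph{Advances in Neural Information Processing Systems, 26}.
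\item Peletier, M. A., Savar\'e, G., \& Veneroni, M. (2010). From diffusion to reaction via $\Gamma$-convergence. \emph{SIAM Journal on Mathematical Analysis, 42}, 1805--1825.
\item Smolensky, P., Goldrick, M., \& Mathis, D. (2014). Optimization and quantization in gradient symbol systems: A framework for integrating the continuous and the discrete in cognition. \emph{Cognitive Science, 38}, 1102--1138.
\item Tupper, P., Smolensky, P., \& Cho, P. W. (2018). Discrete symbolic optimization and Boltzmann sampling by continuous neural dynamics: Gradient Symbolic Computation. arXiv:1801.03562.
\end{list}

\end{document}
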